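\documentclass[10pt]{amsart}

\usepackage{enumitem}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[square, authoryear]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{Sym}
\DeclareMathOperator{\skw}{Skew}
\DeclareMathOperator{\Ms}{M}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\transp}{^{\top}}
\newcommand{\drv}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprod}[2]{\langle #1, #2\rangle}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[equation]{Example}
\newtheorem*{remarksnn}{Remarks and contributions}

\allowdisplaybreaks

\title[The Kac--van Moerbeke flow on symmetric matrices]{Generic block-diagonalization of symmetric matrices by the Kac--van Moerbeke double bracket flow}
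\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sutter, Chatterjee, Ramponi and Lygeros wrote the Kac--van Moerbeke equation as a double bracket o.d.e., found its limit for zero-diagonal Jacobi initial conditions, and conjectured that it also block-diagonalizes real symmetric $n\times n$ matrices. We prove that every symmetric solution converges. For each spectrum, repeated eigenvalues allowed, we identify the form of the limit for an open set of initial conditions of full measure in the isospectral manifold. It consists of a leading block of size two ($n$ even) or three ($n$ odd), followed by sorted $2\times2$ blocks that pair the $k$-th smallest eigenvalue with the $k$-th largest. If the eigenvalues are distinct, with smallest gap $\gamma$, then such a limit is approached at the rate $O(e^{-\gamma^2t})$, and for odd $n$ its leading block almost never splits. For each $n\ge3$ there are exceptional non-constant solutions whose limit is not block-diagonal. A shift of the weights in the o.d.e., which has no effect on zero-diagonal Jacobi matrices, yields blocks of size at most two for almost every initial condition in every dimension.
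\end{abstract}

\maketitle

\section{Introduction and Main Result}
\label{s:intro}

Eigenvalues can be computed by following a matrix-valued ordinary differential equation (o.d.e.) that preserves the spectrum and drives its initial condition to a normal form. The standard example is the double bracket flow $\dot H=[H,[H,N]]$ of \citep{Brockett}. When $N$ is a constant diagonal matrix with distinct entries, it diagonalizes symmetric matrices and almost always sorts their eigenvalues. For a suitable $N$ its restriction to Jacobi matrices is the Toda lattice \citep{BBR}.

On Jacobi matrices with zero diagonal, the role of the Toda lattice is taken by the equation of \citep{KvM}; see also \citep{Moser} for its long-time behavior and \citep{Penskoi} for a gradient interpretation. Sutter, Chatterjee, Ramponi and Lygeros \citep{SCRL} put this equation in the form $\dot H=[H,[H,N(H)]]$, where $N(H)$ now depends linearly on $H$. Their main theorem shows that a zero-diagonal Jacobi matrix with non-zero super-diagonal entries flows to a direct sum of $2\times 2$ blocks of increasing magnitude, preceded by a $1\times1$ block if the dimension is odd.

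The double bracket form makes sense for every real symmetric matrix. On the evidence of simulations, it is conjectured in \citep[\S4]{SCRL} that the solutions still converge to block-diagonal matrices. The proof for Jacobi matrices does not extend: it uses the finiteness of the set of equilibria and a closed system of scalar equations for the super-diagonal entries, and both are lost. In this article we determine in what sense the conjecture is true, and we extend the convergence and sorting theorem to almost all symmetric matrices with any prescribed spectrum.

We first fix the notation. The spaces of real symmetric and skew-symmetric $n\times n$ matrices are $\sym(n)$ and $\skw(n)$. We write $[A,B]=AB-BA$, $\inprod AB=\tr(A\transp B)$ and $\norm A^2=\inprod AA$. With $e_1,\dots,e_n$ the standard basis, put
\[
S_i\Let e_ie_{i+1}\transp+e_{i+1}e_i\transp,\qquad J_{ij}\Let e_ie_j\transp-e_je_i\transp .
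\]
The set $\Ms(H)$ of matrices orthogonally similar to $H\in\sym(n)$ is a compact analytic manifold. It carries a unique probability measure $\vol$ invariant under orthogonal conjugation, to which the words ``null'' and ``almost every'' refer.

A real sequence $(w_i)_{i\ge1}$ of \emph{weights} is \emph{admissible} if $w_{i+1}\ge w_i+1$ for all $i$, and either
\[
w_1\ge1\quad(\emph{positive type})\qquad\text{or}\qquad w_2=0\quad(\emph{mixed type}).
\]
The lower bounds $1$ serve only to fix the unit of time. For a symmetric matrix $H=(h_{ij})$ of any size $n$ define
\begin{equation}\label{e:Nf}
N(H)\Let\sum_{i=1}^{n-1}w_ih_{i,i+1}S_i,\qquad f(H)\Let\sum_{i=1}^{n-1}w_ih_{i,i+1}^2 .
\end{equation}
The map $N$ of \citep{SCRL} corresponds to $w_i=i-2$, which is of mixed type. If $H=\sum_i a_iS_i$, then $[H,N(H)]=\sum_i(w_{i+1}-w_i)a_ia_{i+1}J_{i,i+2}$. Hence the weights $w_i=i$, of positive type, give the same o.d.e.\ on zero-diagonal Jacobi matrices.

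Given eigenvalues $\lambda_1\le\dots\le\lambda_n$, let for $1\le k\le n/2$
\[
c_k\Let\frac{\lambda_{n+1-k}+\lambda_k}2,\qquad r_k\Let\frac{\lambda_{n+1-k}-\lambda_k}2,\qquad
B_k^{\pm}\Let\begin{pmatrix}c_k&\pm r_k\\ \pm r_k&c_k\end{pmatrix}.
\]
The eigenvalues of $B_k^\pm$ are $\lambda_k$ and $\lambda_{n+1-k}$. We call a symmetric matrix $H$ with eigenvalues $\lambda_1,\dots,\lambda_n$ \emph{nested} if
\begin{equation}\label{e:nested}
H=G\oplus B_q^{\pm}\oplus\dots\oplus B_2^\pm\oplus B_1^{\pm},\qquad G\in\sym(m),\quad N(G)=0,\quad m+2q=n,
\end{equation}
where the signs are independent. The \emph{corner} $G$ then carries the $m$ middle eigenvalues. We call $H$ \emph{sorted} if it has the form \eqref{e:nested} with $m\in\{0,1\}$ for weights of positive type, or with $m\in\{2,3\}$ for weights of mixed type. In the latter case the condition $N(G)=0$ just says $g_{12}=0$.

We can now state the result.

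\begin{theorem}\label{t:main}
Let $n\ge2$, let the weights be admissible, and let $M$ be the manifold of real symmetric matrices with given eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $\Sigma\subset M$ be the set of sorted matrices. Consider the o.d.e.
\begin{equation}\label{e:flow}
\frac{\drv}{\drv t}H(t)=\bigl[H(t),[H(t),N(H(t))]\bigr],\qquad H(0)=H_0\in M.
\end{equation}
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*, widest=iii]
\item\label{i:conv} For every $H_0$ the solution exists for all $t$, remains in $M$, and converges as $t\to\infty$ to an equilibrium $H_\infty$.
\item\label{i:eq} The equilibria are the matrices $H$ that commute with $N(H)$. At each of them $N(H)$ is block-diagonal with blocks of size at most two.
\item\label{i:sort} The set of $H_0$ for which $H_\infty\in\Sigma$ is open, dense and of full measure in $M$. Moreover, $\Sigma$ is the set of maximizers of $f$ on $M$.
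\item\label{i:rate} If the eigenvalues are distinct, $\gamma\Let\min_k(\lambda_{k+1}-\lambda_k)$, and $H_\infty\in\Sigma$, then
\[
\norm{H(t)-H_\infty}=O(e^{-\gamma^2t})\qquad\text{as }t\to\infty,
\]
with a constant depending on the solution.
\item\label{i:odd} Suppose that the eigenvalues are distinct, $n$ is odd, and the weights are of mixed type. Then $\Sigma$ is a compact surface, and each of its non-empty open subsets attracts a set of positive measure. For almost every $H_0$, the $3\times3$ corner of $H_\infty$ has $g_{13}g_{23}\ne0$.
\end{enumerate}
\end{theorem}

\begin{remarksnn}\mbox{}
\begin{enumerate}[label=\arabic*., leftmargin=*]
\item With $w_i=i-2$, the theorem settles the conjecture of \citep{SCRL} as follows. Convergence holds without exception. The limit is block-diagonal for almost every initial condition on each isospectral manifold, but not for every initial condition (Example \ref{ex:exception}). The blocks of the generic limit have size at most two when $n$ is even. When $n\ge3$ is odd and the eigenvalues are distinct, the generic limit has one indecomposable $3\times3$ block, unlike in the Jacobi case. By Fubini's theorem, the almost-everywhere assertions also hold for Lebesgue measure on $\sym(n)$.

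\item With $w_i=i$, the generic limit has, in every dimension, the block pattern found in \citep{SCRL} for Jacobi matrices. If the spectrum is symmetric about $0$, then $c_k=0$ and we recover their limit matrices, up to the choice of signs. The freedom in the signs is unavoidable. Conjugations by diagonal sign matrices commute with the flow, and for mixed type so does the exchange of the first two coordinates. For positive type, and for mixed type with $n$ even, these symmetries act transitively on the finite set $\Sigma$, so all its points attract sets of equal measure.

\item Part \ref{i:conv} is a routine application of \L ojasiewicz's theorem, once \eqref{e:flow} is seen to be a gradient flow for the metric used in \citep{BBR} and \citep{HM}. The monotonicity of $f$ is already in \citep{SCRL}. Our contribution lies in \ref{i:eq}--\ref{i:odd}. The numbers $2r_k$ are known as the spectral spread; see \citep{MSZ}.

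\item Equilibria with an unstable eigenvalue are discarded by a standard argument with center-stable manifolds, as in \citep{PP}. This does not suffice for the weights $w_i=i-2$: even for distinct eigenvalues, there can be saddles at which the linearization vanishes (Example \ref{ex:degenerate}). We treat these with a density that the flow expands, an idea due to \citep{Rantzer}. Our density $(-f)^{-1/2}$ is singular at the saddles, and we complement it with an estimate of the flux near them. A different approach to non-strict saddles, by blow-up under hypotheses on the leading Taylor term, is given in \citep{AHW}.
\end{enumerate}
\end{remarksnn}

\textit{Outline of the article:} Theorem \ref{t:main} is proved in \S\ref{s:proof}. The examples in \S\ref{s:examples} compare it with the Jacobi case and show where it is sharp. Some remaining questions are collected in \S\ref{s:concl}.

\section{Proof of Theorem \ref{t:main}}
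\label{s:proof}

We rely on three classical results.

\begin{proposition}[\citep{Loj}]\label{p:loj}
An analytic function on a compact analytic Riemannian manifold has finitely many critical values, and every trajectory of its gradient flow converges to a critical point.
\end{proposition}

\begin{proposition}[Center-stable manifold theorem, {\citep[Theorem III.7]{Shub}}]\label{p:cs}
Suppose that the linearization of a smooth vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has a neighborhood $U$ such that all points whose forward orbits remain in $U$ lie in a $C^1$ submanifold of positive codimension.
\end{proposition}

\begin{proposition}[Reduction theorem, {\citep[Chapter 5 and \S9.1]{SSTC}}]\label{p:red}
Suppose that the linearization of a $C^\infty$ vector field at an equilibrium has no eigenvalue with positive real part. Then there are $C^2$ coordinates $(x,y)$, centered at the equilibrium, in which the system reads
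\begin{equation}\label{e:red}
\dot x=p(x),\qquad \dot y=(A+R(x,y))\,y .
\end{equation}
Here $p$ and $R$ are $C^1$, $R(0,0)=0$, the eigenvalues of $Dp(0)$ have zero real part, and those of $A$ have negative real part.
\end{proposition}

We call an equilibrium \emph{negligible} if it has a neighborhood $U$ such that the points whose forward orbits remain in $U$ form a null set. The set of negligible equilibria is covered by countably many such neighborhoods, and the time-$k$ maps of the flow, $k\in\mathbb Z$, preserve null sets. Therefore
\begin{equation}\label{e:negligible}
\text{the initial conditions whose limit is a negligible equilibrium form a null set.}
\end{equation}
Our main task is to show that every equilibrium outside $\Sigma$ is negligible.

When a matrix $H$ is fixed, we abbreviate $N=N(H)$, $a_i=h_{i,i+1}$ and $b_i=w_ia_i$, and we set $a_i=b_i=0$ for $i\notin\{1,\dots,n-1\}$. We often use the identity
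\begin{equation}\label{e:ad}
\inprod{S}{[H,\Omega]}=\inprod{[H,S]}{\Omega},\qquad H,S\in\sym(n),\quad\Omega\in\skw(n).
\end{equation}
Every tangent vector to $M$ at $H$ equals $[H,\Omega]$ for a unique $\Omega\in\skw(n)$ orthogonal to all skew-symmetric matrices that commute with $H$. Assigning it the length $\norm\Omega$ defines the \emph{normal metric}, an analytic Riemannian metric on $M$.

\begin{lemma}\label{l:grad}
The o.d.e.\ \eqref{e:flow} is the gradient flow of $f|_M$ in the normal metric, and $H$ is an equilibrium if and only if $[H,N]=0$. At an equilibrium, half the Hessian of $f|_M$ is the quadratic form
\begin{equation}\label{e:Q}
Q(X)=f(X)-P(X),\qquad P(X)\Let\tfrac12\inprod{[N,\Omega]}{X},
\end{equation}
where $\Omega$ is any skew-symmetric matrix with $X=[H,\Omega]$.
\end{lemma}

\begin{proof}
The derivative of $f$ at $H$ in the direction $[H,\Omega]$ is $\inprod N{[H,\Omega]}=\inprod{[H,N]}{\Omega}$. By \eqref{e:ad}, $[H,N]$ is orthogonal to the skew-symmetric matrices commuting with $H$. So the gradient is $[H,[H,N]]$, and its length is $\norm{[H,N]}$. Next,
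\[
e^{-s\Omega}He^{s\Omega}=H+sX+\tfrac12s^2[X,\Omega]+O(s^3).
\]
Since $f$ is a quadratic form, the coefficient of $s^2$ in its expansion along this curve is $f(X)+\frac12\inprod N{[X,\Omega]}=f(X)-\frac12\inprod{[N,\Omega]}X$.
\end{proof}

At an equilibrium choose an orthonormal basis with $Hv_k=\mu_kv_k$ and $Nv_k=\nu_kv_k$. Taking $\Omega=\sum\omega_{kl}(v_kv_l\transp-v_lv_k\transp)$, with the sum over the pairs $k<l$ such that $\mu_k\ne\mu_l$, gives coordinates $\omega_{kl}$ on the tangent space. In these coordinates
\begin{equation}\label{e:coords}
X=\sum(\mu_k-\mu_l)\,\omega_{kl}\,(v_kv_l\transp+v_lv_k\transp),\qquad
P(X)=\sum(\mu_k-\mu_l)(\nu_k-\nu_l)\,\omega_{kl}^2 .
\end{equation}
The squared length of $X$ is $2|\omega|^2$, where $|\omega|^2=\sum\omega_{kl}^2$. Hence the linearization of \eqref{e:flow} on $M$ is the symmetric matrix of $Q$ in the variables $\omega_{kl}$. By Proposition \ref{p:cs}, an equilibrium is negligible unless $Q\le0$.

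To describe the equilibria we apply the Kac--van Moerbeke vector field to the zero-diagonal tridiagonal matrix $N(H)$, rather than to $H$.

\begin{lemma}\label{l:eq}
At every equilibrium, $b_ib_{i+1}=0$ for all $i$.
\end{lemma}

\begin{proof}
Let $\Gamma\Let\sum_{i=1}^{n-2}b_ib_{i+1}J_{i,i+2}$. Multiplying out gives the Lax identity $[N,\Gamma]=\sum_ib_i(b_{i-1}^2-b_{i+1}^2)S_i$, as in \citep[\S2]{SCRL}. By \eqref{e:ad},
\begin{align*}
0=\inprod{[N,H]}\Gamma=\inprod H{[N,\Gamma]}&=2\sum_{i=1}^{n-1}a_ib_i(b_{i-1}^2-b_{i+1}^2)\\
&=-2\sum_{i=1}^{n-2}w_iw_{i+1}(w_{i+1}-w_i)\,a_i^2a_{i+1}^2 .
\end{align*}
Admissible weights satisfy $w_iw_{i+1}\ge0$ and $w_{i+1}>w_i$. Thus every term of the last sum vanishes, which is the claim.
\end{proof}

We call a representation \eqref{e:nested} \emph{proper} if $r_1,\dots,r_q$ are positive and, for mixed type, $m\ge2$. The case $q=0$ is allowed.

\begin{lemma}\label{l:second}
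An equilibrium $H$ with $Q\le0$ has a proper representation \eqref{e:nested}. In particular, $h_{12}=0$ if the weights are of mixed type.
\end{lemma}

\begin{proof}
Let $I\Let\{i\mid b_i\ne0\}$.

\emph{Step 1: for mixed type, $I\subset\{3,\dots,n-1\}$.} Clearly $2\notin I$. Conjugation by $e^{sJ_{12}}$ fixes $a_i$ for $i\ge3$, and $w_2=0$. So along this curve $f$ equals a constant plus
\[
w_1\bigl(a_1\cos2s+\tfrac12(h_{11}-h_{22})\sin2s\bigr)^2 .
\]
If $a_1\ne0$, criticality at $s=0$ forces $h_{11}=h_{22}$. The second derivative at $s=0$ is then $-8w_1a_1^2>0$, contradicting $Q\le0$. Hence $a_1=0$.

Thus for both types $w_i>0$ on $I$. We shall test $Q$ on vectors $X$ which, for mixed type, have $X_{12}=0$. For such vectors all terms of $f(X)$ are non-negative.

\emph{Step 2: if $i\in I$ and $i\le n-2$, then $|b_{i+2}|>|b_i|$.} Take
\[
\Omega=b_iJ_{i,i+2}+b_{i+2}J_{i+1,i+3},\qquad X=[H,\Omega],
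\]
omitting the second term of $\Omega$ if $b_{i+2}=0$. By Lemma \ref{l:eq} we have $b_{i-1}=b_{i+1}=0$, and also $b_{i+3}=0$ if $b_{i+2}\ne0$. It follows that
\[
[N,\Omega]=(b_i^2-b_{i+2}^2)S_{i+1},\qquad \xi\Let X_{i+1,i+2}=a_ib_i-a_{i+2}b_{i+2}.
\]
For mixed type $i\ge3$, so $X_{12}=0$. Therefore
\begin{align*}
0\ge Q(X)&\ge w_{i+1}\xi^2-(b_i^2-b_{i+2}^2)\xi\\
&=\xi\,\bigl((w_{i+1}-w_i)a_ib_i+(w_{i+2}-w_{i+1})a_{i+2}b_{i+2}\bigr).
\end{align*}
The last factor is positive, so $a_{i+2}b_{i+2}\ge a_ib_i>0$. Hence $b_{i+2}^2=w_{i+2}a_{i+2}b_{i+2}>w_ia_ib_i=b_i^2$.

\emph{Step 3: the blocks.} Since $b_n=0$, Step 2 and Lemma \ref{l:eq} show that $I=\{m+1,m+3,\dots,n-1\}$ for some $m=n-2q$, and that $|b_i|$ increases strictly along $I$. If $I$ is empty we take $m=n$. For mixed type $m\ge2$ by Step 1. The kernel of $N$ is spanned by $e_1,\dots,e_m$. Its non-zero eigenvalues $\pm b_i$, $i\in I$, are simple, with eigenvectors $e_i\pm e_{i+1}$. As $H$ commutes with $N$, it is the direct sum of a matrix $G\in\sym(m)$ with $N(G)=0$ and of $q$ blocks of size two. Each of these blocks has equal diagonal entries and a non-zero off-diagonal entry.

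Finally, test $Q$ on a single coordinate $\omega_{kl}$ such that $\nu_k,\nu_l$ are not both zero. For mixed type one of $v_k,v_l$ vanishes in the first two positions, so again $X_{12}=0$. We obtain $(\mu_k-\mu_l)(\nu_k-\nu_l)\ge0$, and this inequality is trivial for all other pairs. Consequently, for $j\le q$, the eigenvectors of the $j$-th smallest and the $j$-th largest eigenvalue of $N$ are eigenvectors of $H$ for $\lambda_j$ and $\lambda_{n+1-j}$. So the $j$-th block from the end is $B_j^\pm$, and $r_j>0$.
\end{proof}

The next lemma shows that, conversely, a proper nested matrix can fail to be linearly attracting only in the directions of its corner.

\begin{lemma}\label{l:transverse}
Let $H=G\oplus B$ be a proper representation \eqref{e:nested}, where $B$ denotes the sum of the blocks $B_k^\pm$. Let $C\Let\{G'\oplus B\mid G'\in\Ms(G)\}$.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
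\item $H$ is an equilibrium and $C$ is invariant. On $C$ the matrix $G'$ obeys the o.d.e.\ \eqref{e:flow} of size $m$, and $f(G'\oplus B)=f(G')+f(H)$.
\item There is a splitting $T_HM=T_HC\oplus T$, orthogonal both for the metric and for $Q$, such that $Q=f$ on $T_HC$ and $Q$ is negative definite on $T$.
\item If the eigenvalues are distinct, then $Q\le-\gamma^2|\omega|^2$ on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $N(G'\oplus B)$ is the direct sum of $N(G')$ and a matrix commuting with $B$. Together with $N(G)=0$ and $f(G)=0$, this gives (a).

After conjugating by a diagonal sign matrix we may assume that all signs in \eqref{e:nested} are $+$. As the basis $(v_k)$ we take eigenvectors of $G$, for which $\nu=0$, followed by the vectors $(e_i\pm e_{i+1})/\sqrt2$ for $i=m+1,m+3,\dots,n-1$, for which $\mu=h_{ii}\pm a_i$ and $\nu=\pm b_i$. These $b_i$ are positive and strictly increasing. So, unless $v_k$ and $v_l$ both belong to the corner, we have $\nu_k\ne\nu_l$, and the nesting of the eigenvalues gives
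\[
(\mu_k-\mu_l)(\nu_k-\nu_l)>0\qquad\text{whenever }\mu_k\ne\mu_l .
\]

Group the coordinates $\omega_{kl}$ according to the diagonal blocks to which $v_k$ and $v_l$ belong. Each entry of $X$ depends on one group only, so $Q$ is a sum of forms in the separate groups. The group with both vectors in the corner spans $T_HC$, and there $P=0$. Let $T$ be spanned by the other groups, on each of which $P$ is positive definite. We examine them in turn.

If both vectors belong to one $2\times2$ block, then $X$ is diagonal. If they belong to two non-adjacent blocks, then $X$ again has no super-diagonal entry. In both cases $Q=-P$.

Suppose that they belong to adjacent blocks, the first ending at position $j$ and the second starting at $j+1$. Then $f(X)=w_jX_{j,j+1}^2$, and $w_j\ge0$ since $j\ge m$. Let $a',b'$ be the off-diagonal entries of $H$ and $N$ in the second block, and $a,b$ those in the first, with the convention $a=b=0$ if the first block is the corner. By \eqref{e:coords} and the Cauchy--Schwarz inequality, $X_{j,j+1}^2\le\kappa P(X)$, where
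\[
\kappa\Let\sum_{k,l}(e_j\transp v_k)^2(e_{j+1}\transp v_l)^2\,\frac{\mu_k-\mu_l}{\nu_k-\nu_l}
=\frac12\Bigl(\frac{a'-a}{b'-b}+\frac{a'+a}{b'+b}\Bigr)=\frac{a'b'-ab}{b'^2-b^2}.
\]
Here $k$ runs over the first block and $l$ over the second. The diagonal entries of the blocks cancel in the sum. If the first block is the corner, its eigenvalues cancel likewise, and we use $\sum_k(e_j\transp v_k)^2=1$. Admissibility gives $b'^2-w_ja'b'\ge a'b'$ and $w_jab-b^2\ge ab$. Hence
\begin{equation}\label{e:adjacent}
-Q(X)\ge(1-w_j\kappa)P(X)\ge\frac{a'b'+ab}{b'^2-b^2}\,P(X),
\end{equation}
which completes the proof of (b).

Now let the eigenvalues be distinct. Within one $2\times2$ block, $P=4w_ia_i^2|\omega|^2\ge\gamma^2|\omega|^2$. For any two different blocks, define $a,b,a',b'$ as above. Then $b'-b\ge a'-a\ge\gamma$ and $|\nu_k-\nu_l|\ge b'-b$, so
\[
P(X)\ge\gamma(b'-b)|\omega|^2\ge\gamma^2|\omega|^2 .
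\]
This settles the non-adjacent case. In the adjacent case \eqref{e:adjacent} yields
\[
-Q(X)\ge\gamma\,\frac{a'b'+ab}{b'+b}\,|\omega|^2 .
\]
If the first block is the corner, the fraction equals $a'\ge\gamma$. Otherwise $a\ge\gamma/2$ and $a'\ge3\gamma/2$, and the fraction is at least $(a+a')/2\ge\gamma$. This proves (c).
\end{proof}

\begin{lemma}\label{l:dichotomy}
Let $H\notin\Sigma$ be an equilibrium with $Q\le0$. Then the weights are of mixed type, and $H$ has a proper representation \eqref{e:nested} in which $m\ge4$ and $G$ is not a multiple of the identity.
\end{lemma}

\begin{proof}
Take the representation given by Lemma \ref{l:second}. If $G$ were scalar, we could split off from it further blocks $B_k^\pm$ with $r_k=0$, and $H$ would be sorted. For mixed type, $H$ would also be sorted if $m\le3$.

It remains to show that for positive type $G$ is scalar. By Lemma \ref{l:transverse}(b), $f([G,\Omega])\le0$ for all $\Omega\in\skw(m)$. As the weights are positive, the super-diagonal of $[G,\Omega]$ vanishes. By \eqref{e:ad}, $G$ commutes with $S_1,\dots,S_{m-1}$. So $G$ preserves each plane $\spn(e_i,e_{i+1})$, and $g_{ii}=g_{i+1,i+1}$. Since $N(G)=0$ gives $g_{i,i+1}=0$, the matrix $G$ is scalar.
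\end{proof}

At the equilibria of Lemma \ref{l:dichotomy} the linearization is inconclusive. The following proposition treats the dynamics of their corners.

\begin{proposition}\label{p:zero}
Let the weights be of mixed type, let $m\ge4$, and let $M'=\Ms(G_0)$ for a non-scalar $G_0\in\sym(m)$. Denote by $\phi_t$ the flow of \eqref{e:flow} on $M'$. Then
\[
\bigl\{G\in M'\bigm|\lim_{t\to\infty}f(\phi_tG)=0\bigr\}
\]
is a null set in $M'$.
\end{proposition}

\begin{proof}
\emph{Step 1: the relevant limits lie in codimension two.} By \eqref{e:negligible} we need only consider solutions whose limit $\bar G$ satisfies $f(\bar G)=0$ and $Q\le0$. Lemma \ref{l:second} gives $\bar g_{12}=0$, and then $f(\bar G)=0$ forces $N(\bar G)=0$. Thus $Q=f$ on the tangent space at $\bar G$, and on this space $X_{12}=0$ implies $X_{34}=0$. So there is $\alpha\in\R$ with $X_{34}=\alpha X_{12}$ for all tangent vectors $X$. By \eqref{e:ad}, $\bar G$ commutes with $S_3-\alpha S_1$.

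If $|\alpha|\ne1$, consider the eigenspace of $(S_3-\alpha S_1)^2$ for the eigenvalue $1$. If $|\alpha|=1$, consider that of $S_3-\alpha S_1$. We find that $\bar G$ preserves one of the three planes
\[
\spn(e_3,e_4),\qquad\spn(e_1-e_2,\,e_3+e_4),\qquad\spn(e_1+e_2,\,e_3+e_4).
\]
Let $Z$ be the compact set of those $G\in M'$ that satisfy $N(G)=0$ and preserve one of these planes. We may assume that $Z$ is non-empty.

The matrices in $M'$ preserving a given plane $V$ form finitely many orbits of the group $O(V)\times O(V^\perp)$. Consider the orbit with eigenvalues $\mu_1,\mu_2$ on $V$ and $\mu_3,\dots,\mu_m$ on $V^\perp$. Its codimension in $M'$ is the number of pairs $k\le2<l$ with $\mu_k\ne\mu_l$. If $\mu_1\ne\mu_2$, each of the $m-2\ge2$ indices $l$ contributes a pair. If $\mu_1=\mu_2$, some $l$ contributes two pairs, because $G_0$ is not scalar. Hence $Z$ lies in finitely many submanifolds of codimension at least two.

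In particular $Z$ is null. It remains to show that the Borel set $W$ of non-equilibrium points whose limit lies in $Z$ is null. Along their orbits $f$ increases strictly to $0$, so $W$ is an invariant subset of $D\Let\{G\in M'\mid f(G)<0\}$.

\emph{Step 2: an expanded measure on $D$.} On the subset of $\sym(m)$ where $f<0$, let
\[
\psi(G)\Let\sqrt{-f(G)}=\Bigl(|w_1|g_{12}^2-\sum_{i\ge3}w_ig_{i,i+1}^2\Bigr)^{1/2}.
\]
The function $(u,z)\mapsto(u^2-|z|^2)^{1/2}$ is concave on each of the cones $\pm u>|z|$. Hence the Euclidean Hessian of $\psi$ is negative semidefinite. Also, $\psi$ is positively homogeneous of degree one and does not depend on the diagonal of $G$.

For $i<j$ let $L_{ij}$ be the vector field $G\mapsto[G,J_{ij}]$ on $M'$. It generates conjugations by rotations, so it is divergence-free for $\vol$. From $\sum_{i<j}J_{ij}^2=-(m-1)I_m$ and $\sum_{i<j}J_{ij}GJ_{ij}=G-(\tr G)I_m$ we obtain
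\[
\sum_{i<j}[[G,J_{ij}],J_{ij}]=-2mG+2(\tr G)I_m .
\]
By the chain rule and the properties of $\psi$ just listed,
\[
\sum_{i<j}L_{ij}^2\psi(G)\le\mathrm d\psi_G\bigl(-2mG+2(\tr G)I_m\bigr)=-2m\,\psi(G),\qquad G\in D.
\]
Let $F$ be the vector field of \eqref{e:flow}. By \eqref{e:ad}, $L_{ij}f$ is twice the $(i,j)$ entry of $[G,N(G)]$. Thus $F=\frac12\sum_{i<j}(L_{ij}f)L_{ij}$, and on $D$
\begin{equation}\label{e:div}
\frac F\psi=-\sum_{i<j}(L_{ij}\psi)L_{ij},\qquad\dv\frac F\psi=-\sum_{i<j}L_{ij}^2\psi>0 .
\end{equation}
Let $\eta$ be the measure on $D$ with density $1/\psi$ with respect to $\vol$. Liouville's formula gives
\begin{equation}\label{e:expand}
\int_{\phi_tY}\chi\drv\eta\ge\int_Y\chi\circ\phi_t\drv\eta
\end{equation}
for all $t\ge0$, all Borel sets $Y\subset W$, and all Borel functions $\chi\ge0$.

\emph{Step 3: the flux near $Z$ is small.} Let $U_\delta\Let\{G\in D\mid\dist(G,Z)<\delta\}$, with distances taken in the norm $\norm\cdot$. We claim that
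\begin{equation}\label{e:flux}
\int_{U_\delta}\norm F\drv\eta=o(\delta)\qquad\text{as }\delta\to0 .
\end{equation}
The fields $L_{ij}$ are bounded. By \eqref{e:div}, it therefore suffices to prove that $\int_{U_\delta}|L_{ij}\psi|\drv\vol=o(\delta)$ for each $i<j$.

Write $\rho_sG=e^{-sJ_{ij}}Ge^{sJ_{ij}}$. The invariance of $\vol$ gives
\[
\int_{U_\delta}|L_{ij}\psi|\drv\vol=\frac1{2\pi}\int_{M'}\ \int_{\{s\in[0,2\pi]\,\mid\,\rho_sG\in U_\delta\}}\Bigl|\frac{\drv}{\drv s}\psi(\rho_sG)\Bigr|\drv s\ \drv\vol(G).
\]
Since $g_{12}=0$ on $Z$, we have $0<\psi\le|w_1|^{1/2}\delta$ on $U_\delta$. The function $s\mapsto f(\rho_sG)$ is a trigonometric polynomial of degree at most four, so the circle splits into at most eight arcs on which it is monotone. The inner integral is therefore at most $8|w_1|^{1/2}\delta$.

Moreover, the inner integral vanishes unless $G$ is within distance $\delta$ of $\widehat Z\Let\bigcup_s\rho_sZ$. This set is compact. By Step 1 it lies in finitely many smooth images of manifolds of dimension less than $\dim M'$, so it is null. Thus the volume of its $\delta$-neighborhood tends to $0$, and \eqref{e:flux} follows.

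\emph{Step 4: conclusion.} The set $W$ is the union, over rational $\varepsilon>0$, of the sets
\[
W_\varepsilon\Let\{G\in W\mid f(G)\le-\varepsilon<f(\phi_1G)\}.
\]
For fixed $\varepsilon$ and $s$, the sets $\phi_{s+k}W_\varepsilon$, $k=0,1,2,\dots$, are pairwise disjoint, because $f$ increases along orbits. Apply \eqref{e:expand} with $Y=W_\varepsilon$, $t=s+k$ and $\chi=\norm F\,\mathbf 1_{U_\delta}$. Summing over $k$ and integrating over $s\in[0,1]$, we get
\[
\int_{U_\delta}\norm F\drv\eta\ge\int_{W_\varepsilon}\int_0^\infty\chi(\phi_tG)\drv t\drv\eta(G).
\]
The inner integral is the length of the part of the forward orbit of $G$ that lies in $U_\delta$. If $|w_1|\delta^2<\varepsilon$, this orbit starts outside $U_\delta$ and converges to a point of $Z$, so the length is at least $\delta$. By \eqref{e:flux}, $\delta\,\eta(W_\varepsilon)=o(\delta)$. Hence every $W_\varepsilon$ is null, and so is $W$.
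\end{proof}

\begin{lemma}\label{l:negligible}
Every equilibrium $H\notin\Sigma$ is negligible.
\end{lemma}

\begin{proof}
We may assume that $Q\le0$. Then $H=G\oplus B$ as in Lemma \ref{l:dichotomy}. Let $C$ be the invariant manifold of Lemma \ref{l:transverse}.

Take the coordinates \eqref{e:red} at $H$. The linearization is diagonalizable with real eigenvalues, so we may assume that $A$ is diagonal. Choose a product of open balls $U=U^c\times U^s$ so small that $|y|$ decreases along orbits in $U$, and that $f$ takes no critical value other than $f(H)$ on the closure of $U$. Whether a forward orbit starting in $U$ remains in $U$ then depends only on its $x$-coordinate. So the points whose forward orbits remain in $U$ form a set $Y=Y^c\times U^s$.

Along these orbits $f$ tends to $f(H)$. By Lemma \ref{l:transverse}(a) and Proposition \ref{p:zero}, $Y\cap C$ is null in $C$. The tangent space of $\{y=0\}$ at $H$ is the kernel of $Q$, which lies in $T_HC$ by Lemma \ref{l:transverse}(b). Hence the restriction of $x$ to $C\cap U$ is a submersion at $H$. The preimage of $Y^c$ under this map is $Y\cap C$, so by Fubini's theorem $Y^c$ is null near $0$. Therefore $Y$ is null near $H$, and $H$ is negligible.
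\end{proof}

One more inequality is needed for the rate of convergence.

\begin{lemma}\label{l:three}
Let $G\in\sym(3)$ have $g_{12}=0$ and eigenvalues $\mu_1<\mu_2<\mu_3$ with gaps at least $\gamma$. Then
\[
\tau\Let(g_{11}-g_{22})^2+g_{13}^2+g_{23}^2\ge\gamma^2 .
\]
\end{lemma}

\begin{proof}
After adding a scalar matrix and possibly changing the sign of $G$, we may assume that $g_{11}=d=-g_{22}$ and $\mu_2\ge0$. By interlacing, $u\Let-\mu_1\ge|d|\ge\mu_2$. Summing the principal $2\times2$ minors gives $\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3=-d^2-g_{13}^2-g_{23}^2$. Using $u+\mu_2\ge\gamma$, we conclude that
\begin{align*}
\tau=3d^2+u\mu_2+\mu_3(u-\mu_2)&\ge3\mu_2^2+u\mu_2+(\mu_2+\gamma)(u-\mu_2)\\
&=2\mu_2(u+\mu_2)+\gamma(u-\mu_2)\ge\gamma(u+\mu_2)\ge\gamma^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemma \ref{l:grad}, \eqref{e:flow} is an analytic gradient flow on the compact manifold $M$, so \ref{i:conv} follows from Proposition \ref{p:loj}. Assertion \ref{i:eq} is contained in Lemmas \ref{l:grad} and \ref{l:eq}.

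We turn to \ref{i:sort}. By Lemma \ref{l:negligible} and \eqref{e:negligible}, the set of $H_0$ with $H_\infty\in\Sigma$ has full measure, and is therefore dense. On a matrix of the form \eqref{e:nested}, $f$ takes the value $\sum_{k=1}^qw_{n+1-2k}r_k^2$. In particular $f$ has a constant value $f_\Sigma$ on $\Sigma$. A maximizer of $f$ is an equilibrium with $Q\le0$. If it were not sorted, Lemma \ref{l:dichotomy} would give a representation with $m\ge4$ and $r_{q+1}>0$, and its value would be at most $f_\Sigma-w_{m-1}r_{q+1}^2<f_\Sigma$. So $\Sigma$ is the set of maximizers.

Choose $\varepsilon>0$ such that $[f_\Sigma-\varepsilon,f_\Sigma)$ contains no critical value. Then $H_\infty\in\Sigma$ if and only if $f(H(t))>f_\Sigma-\varepsilon$ for some $t$. This is an open condition on $H_0$, and \ref{i:sort} is proved.

For \ref{i:rate}, let the eigenvalues be distinct and let $H\in\Sigma$. Its sorted representation is proper, so Lemma \ref{l:transverse}(c) controls the linearization on $T$. For positive type $T_HC=0$. For mixed type, write a vector of $T_HC$ as $X=[H,\sum_{i<j\le m}\theta_{ij}J_{ij}]$, so that $|\omega|^2=\sum\theta_{ij}^2$. Then
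\[
Q(X)=w_1X_{12}^2=w_1\bigl((g_{11}-g_{22})\theta_{12}-g_{23}\theta_{13}-g_{13}\theta_{23}\bigr)^2,
\]
where the last two terms are absent if $m=2$.

If $n$ is even, the only eigenvalue of this form is $w_1(g_{11}-g_{22})^2\le-\gamma^2$. If $n$ is odd, its eigenvalues are $0$, $0$ and $w_1\tau$, and $w_1\tau\le-\gamma^2$ by Lemma \ref{l:three}. Since $\tau>0$, zero is then a regular value of $g_{12}$ on the three-dimensional manifold $C$. So in this case $\Sigma$ is a compact surface, with one copy of $\{g_{12}=0\}$ for each choice of signs.

In all cases, therefore, the non-zero eigenvalues of the linearization at $H$ are at most $-\gamma^2$, and the dimension of its kernel equals that of $\Sigma$. Take the coordinates \eqref{e:red} at $H$, with $A$ diagonal. Nearby equilibria lie in $\{y=0\}$. As $\Sigma$ is a manifold of equilibria of the same dimension as $\{y=0\}$, the two coincide near $H$, and $p\equiv0$ near $0$. Thus, in a small product neighborhood of $H$,
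\begin{equation}\label{e:limitmap}
\text{the solution starting at $(x,y)$ keeps $x$ constant and converges to $(x,0)$.}
\end{equation}
A solution converging to $H$ eventually satisfies $x=0$ and $\frac{\drv}{\drv t}|y|\le(-\gamma^2+c|y|)|y|$ for some constant $c$. So $|y|$ decays exponentially and is integrable in $t$. Gr\"onwall's inequality now gives $|y(t)|=O(e^{-\gamma^2t})$, which is \ref{i:rate}.

Finally, in the setting of \ref{i:odd}, cover the surface $\Sigma$ by finitely many neighborhoods in which \eqref{e:limitmap} holds. Each non-empty open subset of $\Sigma$ then attracts a set with non-empty interior. By Fubini's theorem, and because the flow preserves null sets, each subset of $\Sigma$ of zero area attracts a null set. If a corner with $g_{12}=0$ also has $g_{13}=0$, then $e_1$ is one of its eigenvectors, which confines it to three circles. The same holds for $g_{23}=0$, with $e_2$ in place of $e_1$. So the subset of $\Sigma$ on which $g_{13}g_{23}=0$ has zero area. Together with \ref{i:sort}, this proves \ref{i:odd}.
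\end{proof}

\section{Examples}
\label{s:examples}

The first example compares Theorem \ref{t:main} with the Jacobi case. The other three concern the exceptional set, the degenerate saddles, and the rate.

\begin{example}
The matrix $H_0=5S_1-6S_2-2S_3\in\sym(4)$ is taken from \citep[\S3]{SCRL}. Its eigenvalues are $\pm r_1\approx\pm7.96$ and $\pm r_2\approx\pm1.26$. For both $w_i=i-2$ and $w_i=i$, the solution converges to $\bar H=r_2S_1-r_1S_3$.

For $w_i=i$, the matrix $\bar H$ is sorted and is a hyperbolic sink on $\Ms(H_0)$. It therefore attracts all matrices of $\Ms(H_0)$ near $H_0$. For $w_i=i-2$, it is linearly unstable by Lemma \ref{l:second}, and almost every matrix in $\Ms(H_0)$ converges instead to one of the four matrices
\[
\begin{pmatrix}\sigma r_2&0\\0&-\sigma r_2\end{pmatrix}\oplus\begin{pmatrix}0&\sigma'r_1\\\sigma'r_1&0\end{pmatrix},\qquad\sigma,\sigma'\in\{1,-1\}.
\]
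\end{example}

\begin{example}\label{ex:exception}
Let $w_i=i-2$ and $n\ge3$. Choose $\bar H\in\sym(n)$ with distinct diagonal entries, with $\bar h_{i,i+1}=0$ for all $i\ne2$, and with every other entry above the diagonal non-zero. If the off-diagonal entries are small, the eigenvalues are distinct. Since $N(\bar H)=0$, this is an equilibrium, and
\[
Q([\bar H,J_{12}])=-(\bar h_{11}-\bar h_{22})^2<0 .
\]
By the stable manifold theorem, some non-constant solution converges to $\bar H$. The entries $\bar h_{23}$ and $\bar h_{1j}$, $j\ge3$, are non-zero, so no permutation of the coordinates splits $\bar H$ into smaller diagonal blocks. Hence the conjecture of \citep{SCRL} fails if it is required for all initial conditions, even after the equilibria are excluded.
\end{example}

\begin{example}\label{ex:degenerate}
Let $w_i=i-2$ and
\[
\bar H=\begin{pmatrix}0&0&2&1\\0&0&1&2\\2&1&0&0\\1&2&0&0\end{pmatrix},
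\]
with eigenvalues $\pm1,\pm3$. Here $N(\bar H)=0$, and $\bar H$ commutes with $S_1+S_3$. By \eqref{e:ad}, every tangent vector has $X_{12}+X_{34}=0$, so $Q(X)=X_{34}^2-X_{12}^2=0$. The linearization at this unsorted equilibrium vanishes on the whole six-dimensional tangent space. Thus the case treated by Proposition \ref{p:zero} occurs already for the spectra of zero-diagonal Jacobi matrices.
\end{example}

\begin{example}
Let $n$ be even, let $w_i=i-2$ or $w_i=i$, and suppose that the eigenvalues are distinct and that the smallest gap is the middle one. The matrices
\[
\begin{pmatrix}c_{n/2}+d&a\\a&c_{n/2}-d\end{pmatrix}\oplus B^+_{n/2-1}\oplus\dots\oplus B_1^+,\qquad4(a^2+d^2)=\gamma^2,
\]
form an invariant circle, on which $\dot a=4w_1d^2a$ and $\dot d=-4w_1a^2d$. If $ad\ne0$ initially, the limit is sorted. The variable that tends to zero is $a$ for $w_1=-1$ and $d$ for $w_1=1$, and its modulus is bounded below by a positive multiple of $e^{-\gamma^2t}$. So the exponent in Theorem \ref{t:main}\ref{i:rate} cannot be increased in general.
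\end{example}

\section{Conclusions and Future Direction}
\label{s:concl}

The double bracket form of the Kac--van Moerbeke equation converges from every real symmetric initial condition. On each isospectral manifold it almost always produces a block-diagonal matrix, in which the eigenvalues are paired from the two ends of the spectrum inwards. The weights $w_i=i-2$ leave the two or three middle eigenvalues in a leading corner, whereas positive weights continue the pairing to the middle.

We have not described the exceptional set explicitly, nor found a rule that determines the signs of the limit from a general symmetric initial condition. For zero-diagonal Jacobi matrices the signs are conserved. It would also be of interest to treat increasing weights with several negative terms, for which $\sqrt{-f}$ is no longer locally concave and the proof of Proposition \ref{p:zero} does not apply.

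\begin{thebibliography}{99}

\bibitem[Achour et~al.(2025)]{AHW}
E.~M. Achour, U.~L. Hryniewicz and M. Westdickenberg, \emph{Avoidance of non-strict saddle points by blow-up}, arXiv:2511.23268, 2025.

\bibitem[Bloch et~al.(1992)]{BBR}
A.~M. Bloch, R.~W. Brockett and T.~S. Ratiu, \emph{Completely integrable gradient flows}, Comm. Math. Phys. 147 (1992), 57--74.

\bibitem[Brockett(1991)]{Brockett}
R.~W. Brockett, \emph{Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems}, Linear Algebra Appl. 146 (1991), 79--91.

\bibitem[Helmke and Moore(1994)]{HM}
U. Helmke and J.~B. Moore, \emph{Optimization and Dynamical Systems}, Springer, 1994.

\bibitem[Kac and van Moerbeke(1975)]{KvM}
M. Kac and P. van Moerbeke, \emph{On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices}, Adv. Math. 16 (1975), 160--169.

\bibitem[{\L}ojasiewicz(1984)]{Loj}
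S. {\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, 115--117.

\bibitem[Massey et~al.(2020)]{MSZ}
P. Massey, D. Stojanoff and S. Z\'arate, \emph{The spectral spread of Hermitian matrices}, arXiv:2012.08471, 2020.

\bibitem[Moser(1975)]{Moser}
J. Moser, \emph{Three integrable Hamiltonian systems connected with isospectral deformations}, Adv. Math. 16 (1975), 197--220.

\bibitem[Panageas and Piliouras(2017)]{PP}
I. Panageas and G. Piliouras, \emph{Gradient descent only converges to minimizers: non-isolated critical points and invariant regions}, Innovations in Theoretical Computer Science (ITCS), 2017.

\bibitem[Penskoi(2000)]{Penskoi}
A.~V. Penskoi, \emph{The Volterra lattice as a gradient flow}, arXiv:math-ph/0011041, 2000.

\bibitem[Rantzer(2001)]{Rantzer}
A. Rantzer, \emph{A dual to Lyapunov's stability theorem}, Systems Control Lett. 42 (2001), 161--168.

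\bibitem[Shilnikov et~al.(2001)]{SSTC}
L.~P. Shilnikov, A.~L. Shilnikov, D.~V. Turaev and L.~O. Chua, \emph{Methods of Qualitative Theory in Nonlinear Dynamics}, Parts I and II, World Scientific, 1998 and 2001.

\bibitem[Shub(1987)]{Shub}
M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem[Sutter et~al.(2013)]{SCRL}
T. Sutter, D. Chatterjee, F.~A. Ramponi and J. Lygeros, \emph{Isospectral flows on a class of finite-dimensional Jacobi matrices}, Systems Control Lett. 62 (2013), 388--394; arXiv:1202.1618.

\end{thebibliography}

\end{document}
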